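# ONE ROUND AT A TIME: A SHORTER PROOF OF EXACT RISK FOR MIN-AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a shorter proof of the formula of Anonymous (2027) for the worst-case relative error of a nonnegative, bias-free min-aggregation network against Bellman–Ford. More than half of the original proof shows that the upper bound is attained, by tracking hidden states along a path. We remove that computation. The induction for the *lower* bound remains valid when edge weights are charged only in selected rounds, and charging a single round proves upper attainment. The theorem keeps its full strength, including arbitrary widths, zero weights, and all attaining graphs. One concavity inequality then yields exact teaching from $K+2$ examples and the sharp stability factor.

## 1 INTRODUCTION

Why do one two-node graph and $K+1$ paths exhibit the worst error of a $K$-layer min-aggregation network? Anonymous (2027, Theorem 1) proves that they do, and computes the extreme output-to-target ratios $L$ and $U$ from the weights. This theorem underlies that paper's results on teaching, execution length, and readout design.

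Three parts of its proof are short: the lower bound, its attainment, and the upper bound. The fourth part, attainment of $U$, is longer than the others together. It introduces two auxiliary vector sequences and a threshold built from them. One induction determines the states beyond a moving frontier. A second determines the winning neighbor in every channel at the frontier, with inactive channels treated separately.

We show that the fourth part is an instance of the first. This gives two simplifications:

1. **Attainment by substitution.** We allow the lower bound to ignore edge weights in any chosen set of rounds, which adds no step to its proof. On each path, it then meets the upper bound. The auxiliary sequences, both path inductions, and the comparison of neighbors disappear (Section 3).
2. **Teaching by concavity.** The output on a path is concave in the common initial value of its nonsource nodes. One chord inequality replaces the deficit recurrence, the second frontier analysis, and the three-case estimate of the original teaching proofs (Section 4).

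Section 2 identifies the borrowed ingredients. Appendices A–B contain complete proofs and invoke no result from the cited papers.

## 2 RELATED WORK

**The exact-risk theorem.** Theorems 1 and 3 below, their witness graphs, and the sharpness example are due to Anonymous (2027). We also retain that paper's support cleanup, walk upper bound, and two-node calculation. The lower bound in Lemma 2 is its lower-bound induction with two added parameters. The expression $r_j\min(b\alpha_j,c_j)$ appears in its Lemma 15, where it comes from frontier tracking. Our contribution is to obtain this expression from the lower bound, and to deduce stability from concavity.

**Teaching Bellman–Ford.** Nerem et al. (2026) prove extrapolation under a sparsity penalty. Their proof reduces the network to a scalar recurrence with a separate edge multiplier in each round. We compare against a recurrence of this form, with multipliers zero and one. Wittig et al. (2026) train on $K+1$ paths with scalar aggregation, and observe that vector minima can underestimate. Numeroso (2026) extracts exact dynamic programs from accurate nonnegative networks. That guarantee concerns the extracted program, whereas Theorem 1 concerns the network's own output.

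**Concavity from nonnegative weights.** Minima and nonnegative combinations preserve concavity (Boyd & Vandenberghe, 2004, Section 3.2). Input convex networks rest on the convex counterpart of this fact (Amos et al., 2017).

## 3 EXACT ERROR FROM TWO WALK BOUNDS

An input is a finite nonempty undirected graph $G$ with finite node values $h_v\ge0$ and edge weights $w_{uv}\ge0$. Every node has a self-loop of weight zero. Throughout, $\pi=(v_0,\dots,v_K)$ ranges over the $K$-step walks ending at $v$, and $w_t=w_{v_{t-1}v_t}$. After $K\ge1$ rounds, Bellman–Ford (BF) returns

$$\Gamma^K(G,v)=\min_\pi\Big(h_{v_0}+\sum_{t=1}^K w_t\Big).$$

The network has nonnegative matrices $A_t,B_t$ and nonnegative vectors $c_t$. Its input and output are scalar, and all other widths are arbitrary:

$$h_v^{(0)}=h_v,\qquad z_v^{(t)}=\min_{u\in N(v)}\big(A_th_u^{(t-1)}+c_tw_{uv}\big),\qquad h_v^{(t)}=B_tz_v^{(t)},\qquad F(G,v)=h_v^{(K)}. \tag{1}$$

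Vector minima and inequalities are coordinatewise. The risk $\rho_*$ is the supremum of $|F/\Gamma^K-1|$ over all $(G,v)$ with $\Gamma^K>0$. With empty products equal to the identity, write

$$C_t=B_tA_t,\qquad p_t=C_t\cdots C_1,\qquad \alpha_t=A_tp_{t-1},\qquad r_t=C_K\cdots C_{t+1}B_t.$$

**Cleaned parameters.** Message $i$ of layer $t$ is *inactive* if $\alpha_{t,i}=0$, and state $k$ is inactive if $p_{t,k}=0$. Cleaning zeroes every weight that enters or leaves an inactive message, and every weight that reads an inactive state. This preserves $F$, $p_t$, and $\alpha_t$ (Appendix A). As in the original statement, we use cleaned parameters. Then $r_{t,i}>0$ implies $\alpha_{t,i}>0$, so

$$\kappa=\max\big(\{1\}\cup\{c_{t,i}/\alpha_{t,i}:r_{t,i}>0\}\big)$$

is finite. The two endpoints are defined by

$$\ell_0=1,\qquad \ell_t=B_t\min(A_t\ell_{t-1},c_t),\qquad L=\ell_K, \tag{2}$$

$$\gamma_0=p_K,\qquad \gamma_j=r_jc_j\ \ (1\le j\le K),\qquad U=\max_{0\le j\le K}\gamma_j. \tag{3}$$

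**Witnesses.** The graph $E$ has two nodes with values $0$ and $1$, joined by a unit edge. We evaluate it at the second node. For $b\ge1$ and $0\le j\le K$, the path $P_j(b)$ has nodes $u_0,\dots,u_K$. Entry $j$ of the list $(h_{u_0},w_{u_0u_1},\dots,w_{u_{K-1}u_K})$, indexed from zero, is one, and the other entries are zero. The nodes $u_1,\dots,u_K$ have value $b$. We evaluate the path at $u_K$.

**Theorem 1 (Exact endpoints; Anonymous, 2027, Theorem 1).** *Every network (1) satisfies $L\,\Gamma^K\le F\le U\,\Gamma^K$ on every input. In particular, $F$ vanishes wherever $\Gamma^K$ does. All the witnesses have target one, and*

$$F(E)=L,\qquad F(P_j(b))=\gamma_j\quad(0\le j\le K,\ b\ge\kappa).$$

*Consequently,*

$$\min_{\Gamma^K>0}\frac{F}{\Gamma^K}=L,\qquad \max_{\Gamma^K>0}\frac{F}{\Gamma^K}=U,\qquad \rho_*=\max\{|L-1|,|U-1|\}.$$

### 3.1 CHARGING ONLY SELECTED ROUNDS

How can a lower bound reach $U$? The recurrence (2) takes a minimum with $c_t$ because BF charges for the edge used in round $t$. If that round is free, the minimum can be omitted.

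For $b>0$ and $T\subseteq\{1,\dots,K\}$, let $L(b,T)$ be the result of running (2) from $\ell_0=b$, with $\ell_t=B_tA_t\ell_{t-1}$ in the rounds $t\notin T$. Directly from this definition,

$$L(1,\{1,\dots,K\})=L,\qquad L(1,\varnothing)=\gamma_0,\qquad L(b,\{j\})=r_j\min(b\alpha_j,c_j). \tag{4}$$

**Lemma 2 (Two walk bounds).** *For every input, every $b>0$, and every $T$,*

$$L(b,T)\,\min_\pi\Big(\frac{h_{v_0}}b+\sum_{t\in T}w_t\Big)\ \le\ F(G,v)\ \le\ \min_\pi\Big(\gamma_0h_{v_0}+\sum_{t=1}^K\gamma_tw_t\Big). \tag{5}$$

The three values in (4) each have one use. Charging every round gives $F\ge L\Gamma^K$. Charging no round gives $F\ge\gamma_0$ on $P_0(b)$. Charging only round $j$ gives $F\ge\gamma_j$ on $P_j(b)$ once $b\ge\kappa$. On these paths, the right side of (5) supplies the reverse inequalities (Appendices B.1–B.2).

## 4 FINITE TEACHING FROM ONE CHORD

The threshold $\kappa$ depends on the network, but a teacher must fix the examples first. Choose $\beta>1$ and use the $K+2$ examples $E,P_0(\beta),\dots,P_K(\beta)$. Let $\delta$ be the largest value of $|F-1|$ among them, and put

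$$\nu=\max\{1,(\kappa-1)/(\beta-1)\}.$$

**Theorem 3 (Exact and stable teaching; Anonymous, 2027, Theorems 4 and 6).** *Every cleaned network satisfies*

$$\delta\le\rho_*\le(2\nu-1)\,\delta.$$

*Hence $\delta=0$ holds exactly when $F=\Gamma^K$ on all inputs, and $\rho_*=\delta$ whenever $\kappa\le\beta$. For each $\kappa>\beta$, the upper bound is attained with arbitrarily small $\delta>0$ by networks with one layer, two messages, and strictly positive weights.*

*Proof idea.* The concave function $b\mapsto F(P_j(b))$ is at least $L$ at $b=1$ and equals $\gamma_j$ from $b=\kappa$ onward. Teaching observes it at $b=\beta$. The chord below this observation bounds $\gamma_j$ (Appendix B.3).

## 5 CONCLUSION

The induction that limits underestimation also proves that the largest overestimation occurs. No hidden state on the attaining paths needs to be computed. The statements are unchanged, so the long-horizon and readout results of Anonymous (2027) can use these proofs in place of the original ones.

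## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been checked in a proof assistant.

## A CLEANING PRESERVES THE NETWORK

Choosing the self-loop in every round of (1) gives $0\le z_v^{(t)}\le\alpha_th_v$ and $0\le h_v^{(t)}\le p_th_v$. Inactive coordinates therefore vanish on every input. Cleaning only deletes weights that multiply these zeros and sets already-zero messages to zero, so no message or state changes. In particular, $\alpha_t$ and $p_t$ do not change, since they are the messages and states of a single node with value one.

The support of a nonnegative product depends only on the supports of its factors. The binary masks that define cleaning in Anonymous (2027) are thus the supports of $\alpha_t$ and $p_t$, and the two definitions agree.

## B PROOFS FOR EXACT ERROR AND TEACHING

### B.1 PROOF OF LEMMA 2

*Upper bound.* Along any walk, (1) gives $h_{v_t}^{(t)}\le C_th_{v_{t-1}}^{(t-1)}+B_tc_tw_t$. Since $C_t\ge0$, these $K$ inequalities compose to the right side of (5).

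*Lower bound.* Let $\chi_t=\mathbf 1\{t\in T\}$. The minimum on the left of (5) is $y_v^{(K)}$, where

$$y_v^{(0)}=h_v/b,\qquad y_v^{(t)}=\min_{u\in N(v)}\big(y_u^{(t-1)}+\chi_tw_{uv}\big).$$

Write the recurrence for $L(b,T)$ as $\ell_0=b$ and $\ell_t=B_tm_t$. By its definition, $0\le m_t\le A_t\ell_{t-1}$ and $\chi_tm_t\le c_t$.

We claim that $h_v^{(t)}\ge\ell_ty_v^{(t)}$ at every node. Equality holds at $t=0$. If the claim holds at $t-1$, then every $u\in N(v)$ satisfies

$$A_th_u^{(t-1)}+c_tw_{uv}\ \ge\ m_t\big(y_u^{(t-1)}+\chi_tw_{uv}\big)\ \ge\ m_ty_v^{(t)}.$$

Minimizing over $u$ and applying $B_t$ gives the claim at $t$. The case $t=K$ is the lower bound. □

### B.2 PROOF OF THEOREM 1

*All graphs.* Apply (5) with $b=1$ and $T=\{1,\dots,K\}$. Since every $\gamma_j\le U$, this gives $L\Gamma^K\le F\le U\Gamma^K$.

*The two-node graph.* The self-loop keeps the first node at zero. At the second node, (1) is therefore the recurrence (2). So $F(E)=L$, and the target is one.

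*The paths.* A $K$-step walk ending at $u_K$ either is the whole path or starts at a node of value $b\ge1$. The target is therefore one, and the whole path gives $F\le\gamma_j$ in (5).

For $j=0$, the smallest node value is one, so (5) gives $F\ge L(1,\varnothing)=\gamma_0$. For $j\ge1$, both kinds of walk have $h_{v_0}/b+w_j\ge1$. When $b\ge\kappa$, (5) thus gives

$$F\ \ge\ L(b,\{j\})\ =\ r_j\min(b\alpha_j,c_j)\ =\ r_jc_j\ =\ \gamma_j.$$

All ratios $F/\Gamma^K$ lie in $[L,U]$ and both ends occur, which proves the formula for $\rho_*$. □

### B.3 PROOF OF THEOREM 3

*Stability.* Each teaching example has target one, so $\delta\le\rho_*$.

The function $f_j(b)=F(P_j(b))$ is concave, because (1) builds it from affine functions of $b$ by minima and nonnegative combinations. Put $s=\max\{\beta,\kappa\}$, so that $\beta=(1-1/\nu)\cdot1+s/\nu$. Theorem 1 gives $f_j(1)\ge L=F(E)\ge1-\delta$ and $f_j(s)=\gamma_j$. Hence

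$$1+\delta\ \ge\ f_j(\beta)\ \ge\ (1-1/\nu)(1-\delta)+\gamma_j/\nu.$$

Rearranging and maximizing over $j$ yields $1-\delta\le L\le U\le1+(2\nu-1)\delta$. The upper bound on $\rho_*$ and the criterion for exact BF follow from Theorem 1.

*Sharpness.* We check the example of Anonymous (2027). Given $\kappa>\beta$ and $0<\varepsilon<(\beta-1)/(\beta+1)$, take $K=1$ and

$$q=\frac{2\varepsilon}{\beta-1},\qquad A_1=(1-q,\ q)^\top,\qquad c_1=(1-\varepsilon-q,\ \kappa q)^\top,\qquad B_1=(1,1).$$

All weights are positive, and the largest ratio $c_{1,i}/\alpha_{1,i}$ is $\kappa$. Here $f_0\equiv1$, and $f_1(b)=1-\varepsilon+(b-1)q$ for $1\le b\le\kappa$. Since $E=P_1(1)$, the three teaching outputs are $1-\varepsilon$, $1$, and $1+\varepsilon$. Thus $\delta=\varepsilon$, while $U=f_1(\kappa)=1+(2\nu-1)\varepsilon$. □
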